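# Dimension incremental low-rank approximation from samples, near-best outside a small set

Claude

*Autonomous unpublished manuscript*

We approximate an arbitrary function $f\in L^2(\mathbb T^d)$, given as a black box, by trigonometric polynomials of degree $N$ in each variable and of low tensor train rank. A randomized dimension incremental method takes $\mathcal O(d^2r^3N\delta^{-1}\log(drN))$ adaptively chosen samples and returns a polynomial of rank at most $2r$. With probability at least $9/10$, its $L^2$ error outside a set of measure $\delta$ is at most $\mathcal O(\sqrt d)$ times the error of the best approximation of rank $r$. With polynomially larger rank and cost, the factor becomes $1+\varepsilon$. There is no additive error term and no assumption on boundedness, coherence or singular values. The result also holds for tensors, where the exceptional set and the factor $\delta^{-1}$ are shown to be necessary.

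As an application, we approximate perturbed sums of $s$ exponentials with real frequencies in $[-N,N]^d$, without any separation, at a cost polynomial in $d$, $s$, $\log N$, $\delta^{-1}$ and the number of digits of accuracy. The output is a tensor train. For fixed $d$, the exceptional set can be removed at polynomial cost, while for growing $d$ its removal requires exponentially many samples. All costs refer to exact arithmetic.

*Keywords and phrases:* dimension incremental method, tensor train, cross approximation, positive cubature, exponential sums, sparse fast Fourier transform.

*AMS Mathematics Subject Classification:* 65D40, 65T40, 15A69, 41A63.

## 1 Introduction

We consider the approximation of a function $f\in L^2(\mathbb T^d)$ from sampling values when the dimension $d$ is large. The approximants have the form
$$h(\boldsymbol x)=H_1(x_1)H_2(x_2)\cdots H_d(x_d),\tag{1.1}$$
where $H_1$ is a row, $H_d$ is a column, and all factors are matrices of size at most $r\times r$ whose entries are trigonometric polynomials of degree at most $N$. Such a function is a *tensor train of rank at most $r$* [25]. Every trigonometric polynomial with $r$ frequencies in $[-N,N]^d$ has this form. So does every sum of $r$ products of univariate polynomials, which may have $(2N+1)^d$ non-zero Fourier coefficients.

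Potts and Volkmer [28] reconstruct sparse trigonometric polynomials one variable at a time. They fix the remaining variables at random values, which we call *anchors*, compute projected Fourier coefficients on a rank-1 lattice, keep the largest ones, and shrink the lattice. Their analysis concerns exactly sparse input with integer frequencies. Sparse Fourier transforms have since been made faster and provably robust, see e.g. [6, 13, 16]. Two kinds of functions that appear in [28] suggest a wider problem. The test function there is a sum of only three products, but is approximated by thousands of frequencies. Moreover, the method goes back to one for exponential sums with real frequencies [27], whose Fourier series are not sparse. Both kinds have low rank. We therefore ask whether a dimension incremental method can compete with the best approximation of the form (1.1).

If all coefficients of $f$ are available, the TT-SVD [25] attains the best error up to a factor $\sqrt{d-1}$. The factor $1+\varepsilon$ is obtained in [21] with a larger rank. Both methods read the whole tensor.

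The standard method for a black box is cross approximation [26]. Its error estimates [29, 30] depend on the quality of the selected submatrices, for instance on maximal volume or on norms of inverses, and they do not say how to find such submatrices from few samples. The closest algorithms to ours are those of Nouy [23] and of Haberstich, Nouy and Perrin [14], which combine principal components of random slices with interpolation or least squares. Their estimates assume that the empirical principal components are accurate, and the constants are multiplied along the depth of the dimension tree.

Related questions are studied in learning theory. Exact low rank is treated in [2]. Low-rank sequence models are learned from queries in [12, 20], and matrix product states from copies of a quantum state in [1, 4]. The last four results have an additive error, and their cost grows at least like a power of its reciprocal.

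Some concession is unavoidable, because a function of rank one can be concentrated on a set that no algorithm finds, cf. [24]. Our main result is that it suffices to give up a set of small measure. From
$$\mathcal O\big(d^2r^3N\delta^{-1}\log(drN)\big)$$
samples of an arbitrary $f\in L^2(\mathbb T^d)$, we compute $g$ of rank at most $2r$ such that, with probability at least $9/10$,
$$\|f-g\|_{L^2(\Omega)}\le C\sqrt d\,\min_h\|f-h\|_{L^2(\mathbb T^d)}\tag{1.2}$$
for some set $\Omega$ of measure at least $1-\delta$. The minimum runs over all $h$ in (1.1), and $C$ is an absolute constant. With polynomially larger rank and cost, $C\sqrt d$ is replaced by $1+\varepsilon$. The number of samples does not depend on the size of the right-hand side of (1.2). To our knowledge, this is the first relative error bound for black-box tensor train approximation at polynomial cost that needs no hypothesis on the input.

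The method follows the steps of [28, Algorithm 2] with three changes.

1. The detected frequencies are replaced by detected orthonormal functions.
2. The reconstructing lattice is replaced by a random positive cubature rule that is exact for these functions and unbiased for all others. The aliasing errors of the $d$ steps are then martingale differences, so their squares add up in expectation and they do not amplify each other.
3. When the rule is shrunk, the inner products with the dominant slices of $f$ are preserved too. The aliasing error is then proportional to the best approximation error instead of the size of $f$.

Our application concerns the exponential sums
$$p(\boldsymbol x)=\sum_{j=1}^s c_j\,\mathrm e^{2\pi\mathrm i\boldsymbol\omega_j\cdot\boldsymbol x},\qquad c_j\in\mathbb C,\quad\boldsymbol\omega_j\in[-N,N]^d,\quad\boldsymbol x\in[0,1)^d.\tag{1.3}$$
For $d=1$, Chen, Kane, Price and Song [5] approximate $p$ up to a constant multiple of the noise, without any separation of the frequencies, at a cost polynomial in $s$ and $\log N$. See [3] for recent progress. The multivariate method of [15] needs separated frequencies and has a cost exponential in $d$. We need no separation and obtain the factor $1+\varepsilon$. Outside a set of small measure, the cost is polynomial in $d$ as well. On the whole cube, it is polynomial for each fixed $d$, and we prove that it cannot be polynomial in $s$ and $d$ together. Our method approximates the function and does not output frequencies.

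The paper is organized as follows. Section 2.1 introduces the cubature rules. The method is described in Section 2.2.1, the main theorem is proved in Section 2.2.2, and the cost is discussed in Section 2.2.3. Section 3 contains the upper and lower bounds for exponential sums. Section 4 collects the results.

## 2 Approximation by functions of low rank

Let $d\ge2$, and let $(X,\mu)$ be the product of probability spaces $(X_t,\mu_t)$, $t=1,\dots,d$. The subscripts $\le t$ and $>t$ denote products over the first $t$ and the last $d-t$ factors. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm, also for vector-valued functions. Finite systems of functions are written as rows. Thus $u$ is orthonormal for a measure $\rho$ if $\int u^*u\,\mathrm d\rho=I$.

For each $t$, let $\varphi_t$ be an orthonormal basis of a finite-dimensional space $V_t\subset L^2(\mu_t)$, and let $\Pi:=V_1\otimes\dots\otimes V_d$. A function $h\in\Pi$ has *rank at most $r$* if the spaces
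$$\mathcal R_t(h):=\operatorname{span}\{h(x,\cdot)\colon x\in X_{\le t}\}\subset L^2(\mu_{>t}),\qquad t=1,\dots,d-1,$$
have dimension at most $r$. This is equivalent to a representation (1.1) with entries in $V_t$.

A subspace of $L^2$ is *$\Lambda$-flat* if $\|v\|_\infty^2\le\Lambda\|v\|^2$ for all its elements $v$. Flatness will be used only to remove the exceptional set.

### 2.1 Reconstructing rules for known orthonormal systems

Let $u$ be orthonormal for a finite positive measure $\rho$. A *reconstructing rule* for $(u,\rho)$ is a random positive measure $\sigma$ with finite support such that
$$\int u^*u\,\mathrm d\sigma=I\ \text{ always},\qquad \mathbb E\int v\,\mathrm d\sigma=\int v\,\mathrm d\rho\ \text{ for all }v\in L^1(\rho).\tag{2.1}$$
We abbreviate the second property by $\mathbb E\sigma=\rho$.

We assume throughout that a reconstructing rule for $(\varphi_t,\mu_t)$ with at most $n$ nodes can be drawn for every $t$. Three cases are used in this paper.

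- $V_t$ consists of the trigonometric polynomials of degree at most $N$ on $\mathbb T$. We take $n=2N+1$ equispaced nodes with equal weights and a uniformly random shift.
- $X_t$ has $n$ points and $V_t=L^2(\mu_t)$. We take $\sigma=\mu_t$.
- $V_t$ consists of the constants. We take one random node with weight one.

The next lemma is Carathéodory's reduction with the random steps of the cube method [9]. Repeated reduction of cubature rules is also the basis of the recombination method [19].

**Lemma 2.1.** *Let $\rho$ be a positive measure with finite support. Let $\mathcal G$ be a real space of functions on this support which contains the constants and has dimension at most $L$. Then one can draw a positive measure $\sigma$ on at most $L$ of the nodes such that $\mathbb E\sigma=\rho$ and $\int\psi\,\mathrm d\sigma=\int\psi\,\mathrm d\rho$ for all $\psi\in\mathcal G$. This takes $\mathcal O(L^3|\operatorname{supp}\rho|)$ operations.*

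*Proof.* Start with $\sigma=\rho$. If $\sigma$ has more than $L$ nodes, choose $L+1$ of them and a signed measure $\tau\ne0$ on these nodes that annihilates $\mathcal G$. Since $\mathcal G$ contains the constants, $\tau$ takes both signs. Hence there are largest numbers $a,b>0$ with $\sigma+a\tau\ge0$ and $\sigma-b\tau\ge0$. Move to the first measure with probability $b/(a+b)$, and to the second otherwise. This preserves the expectation and the integrals over $\mathcal G$, and it removes a node. Repeat until at most $L$ nodes remain. ∎

**Lemma 2.2.** *Let $\bar\sigma$ be the mean of $K$ independent copies of a reconstructing rule $\sigma$ for $(u,\rho)$. Let $\mathcal V\subset L^2(\rho)$ be a subspace, possibly $\{0\}$, such that $\int u^*v_0\,\mathrm d(\sigma-\rho)=0$ always holds for $v_0\in\mathcal V$. For $v\in L^2(\rho)$, the aliasing error $e:=\int u^*v\,\mathrm d(\bar\sigma-\rho)$ satisfies*
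$$\mathbb Ee=0,\qquad \mathbb E|e|^2\le K^{-1}\operatorname{dist}_{L^2(\rho)}(v,\mathcal V)^2.$$

*Proof.* Subtracting $v_0\in\mathcal V$ from $v$ does not change $e$. Bessel's inequality in $L^2(\sigma)$ and (2.1) give
$$\mathbb E\Big|\int u^*(v-v_0)\,\mathrm d\sigma\Big|^2\le\mathbb E\int|v-v_0|^2\,\mathrm d\sigma=\int|v-v_0|^2\,\mathrm d\rho .$$
The vector $e$ is the mean of $K$ independent centered copies of the integral on the left. ∎

### 2.2 Dimension incremental approximation for unknown systems

#### 2.2.1 Description of the method

After step $t$, the method holds a system $u_t$ of at most $m$ functions on $X_{\le t}$ and a cubature rule $\rho_t$ on $X_{\le t}$. They take the place of the detected frequencies and their reconstructing lattice in [28].

By the *$m$ principal components* of vectors $F_1,\dots,F_R$ in a Hilbert space of finite dimension $D'$, we mean $\min\{m,D'\}$ orthonormal eigenvectors of $\sum_jF_jF_j^*$ that belong to the largest eigenvalues. Ties are broken by a fixed measurable rule.

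---

**Algorithm 1.** Approximation of a function $f$ from sampling values.

*Input:* $f$ as a black box, rank $m$, number $K$ of averaged rules, number $R$ of anchors.

Set $u_0:=1$, and let $\rho_0$ be the unit mass at the empty tuple. For $t=1,\dots,d$:

**(a) Extension.** Let $\sigma_t$ be the mean of $K$ independent reconstructing rules for $(\varphi_t,\mu_t)$. Set $\rho_t':=\rho_{t-1}\times\sigma_t$ and $w_t:=u_{t-1}\otimes\varphi_t$. If $t=d$, go to the output.

**(b) Sampling.** Draw independent anchors $y_1,\dots,y_R$ from $\mu_{>t}$. Sample $f$ on $\operatorname{supp}\rho_t'\times\{y_1,\dots,y_R\}$.

**(c) Detection.** Let the columns of $C_t$ be the $m$ principal components of the projected coefficient vectors $\int w_t^*f(\cdot,y_j)\,\mathrm d\rho_t'$, $j=1,\dots,R$. Set $u_t:=w_tC_t$.

**(d) Dominant slices.** Let $v_t$ be the system of the $m$ principal components of the slices $f(\cdot,y_j)\in L^2(\rho_t')$.

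**(e) Reduction.** Let $\mathcal G$ be spanned by $1$ and by the real and imaginary parts of the entries of $u_t^*u_t$ and $u_t^*v_t$. Apply Lemma 2.1 to $\rho_t'$ independently $K$ times, and let $\rho_t$ be the mean of the results.

*Output:* $g:=w_d\int w_d^*f\,\mathrm d\rho_d'$.

---

The output is stored through the matrices $C_t$ and its last coefficient vector. It lies in $\Pi$ and has rank at most $m$. Given the values of the $\varphi_t$, it is evaluated in $\mathcal O(dm^2n)$ operations.

**Lemma 2.3.** *The system $w_t$ is orthonormal for $\mu_{\le t}$ and for $\rho_t'$. The system $u_t$ is orthonormal for $\mu_{\le t}$, $\rho_t'$ and $\rho_t$. Moreover,*
$$\mathbb E\rho_t'=\mathbb E\rho_t=\mu_{\le t},\qquad|\operatorname{supp}\rho_t'|\le D:=4K^2m^2n .\tag{2.2}$$

*Proof.* We use induction on $t$. Tensor products of orthonormal systems are orthonormal for the product measure, we have $C_t^*C_t=I$, and step (e) preserves the Gram matrix of $u_t$. The rule $\sigma_t$ is independent of $\rho_{t-1}$, and the conditional expectation of $\rho_t$ in step (e) is $\rho_t'$. Finally, $\dim\mathcal G\le1+3m^2$, so $\rho_t$ has at most $4Km^2$ nodes, while $\sigma_t$ has at most $Kn$. ∎

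#### 2.2.2 Detection by random anchors and the error estimate

Random anchors need not approximate the covariance of the slices of $f$, since most of the energy may sit at rare anchors. The next lemma shows that their principal components are nevertheless accurate for all but a small fraction of the slices.

The idea of lowering coherence by reweighting a few vectors is due to Cohen et al. [7]. We combine it with the ridge term of [8], and we define the weights by a fixed point as for Maronna's estimators [22].

We use the following case of the matrix Chernoff inequality [31]. If $M_1,\dots,M_R$ are independent positive semidefinite matrices of size at most $D$ with mean $I$ and norm at most $L$, then $R^{-1}\sum_jM_j\succeq\frac12I$ with probability at least $1-D\mathrm e^{-R/(8L)}$.

**Lemma 2.4.** *Let $(Y,\pi)$ be a probability space and $F=H+Z$ with $H,Z\in L^2(Y;\mathbb C^{D'})$, $D'\le D$. Assume that the components of $H$ lie in a space $\mathcal R\subset L^2(Y)$ of dimension at most $r$, where $1\le r\le m$, and set $k:=m+1-r$. Let $\delta',\gamma'\in(0,1)$ and*
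$$R\ge 24\,m\,\ln(D/\gamma')/\delta' .$$
*Draw $y_1,\dots,y_R$ independently from $\pi$. Let $P$ be the orthogonal projector onto the span of the $m$ principal components of $F(y_1),\dots,F(y_R)$.*

*Then there is a random variable $\xi\ge0$ with $\mathbb E\xi\le13r\|Z\|^2/k$ such that, with probability at least $1-\gamma'$, some set $Y'$ with $\pi(Y')\ge1-\delta'$ satisfies*
$$\int_{Y'}|(I-P)F|^2\,\mathrm d\pi\le\|(I-P)Z\|^2+\xi .\tag{2.3}$$
*If $\mathcal R$ is $\Lambda$-flat and $\Lambda\delta'\le r/(4m)$, one can take $Y'=Y$.*

*Proof.* We may assume $D'>m$, since otherwise $P=I$. Put
$$G:=(I-P)F,\qquad S:=\frac1R\sum_{j}F(y_j)F(y_j)^*,\qquad\kappa:=\frac1k\Big(\|Z\|^2+\frac2R\sum_j|Z(y_j)|^2\Big).$$
Then $\mathbb E\kappa=3\|Z\|^2/k$. We first show that, with probability at least $1-\gamma'$, there is a set $Y_0$ with
$$\pi(Y_0)\ge1-\delta',\qquad\int_{Y_0}GG^*\,\mathrm d\pi\preceq\kappa I .\tag{2.4}$$

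Almost all values of $H$ lie in one subspace of dimension at most $r$. Hence the eigenvalues of $\int FF^*\mathrm d\pi$ after the $r$ largest have sum at most $\|Z\|^2$. The same argument for $S$ gives
$$k\,\lambda_{m+1}(S)\le\sum_{i>r}\lambda_i(S)\le\frac1R\sum_j|Z(y_j)|^2.\tag{2.5}$$

Fix $\lambda>0$ with $\lambda\ge\|Z\|^2/k$, and let $\tau:=(m+1)/\delta'$. For a matrix $\Sigma\succeq0$, define
$$\theta_\Sigma:=F^*(\Sigma+\lambda I)^{-1}F,\qquad\psi_\Sigma:=\min\{1,\tau/\theta_\Sigma\},$$
with $\psi_\Sigma=1$ where $\theta_\Sigma=0$. The map $\Sigma\mapsto\int\psi_\Sigma FF^*\mathrm d\pi$ is continuous, increasing in the semidefinite order, and bounded by $\int FF^*\mathrm d\pi$. Its iterates starting from $0$ therefore increase to a fixed point $\Sigma$. Write $\theta$ and $\psi$ for the corresponding functions, and set $Y_0:=\{\theta\le\tau\}$. Then $\int_{Y_0}FF^*\mathrm d\pi\preceq\Sigma\preceq\int FF^*\mathrm d\pi$, and
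$$\tau\,\pi(Y\setminus Y_0)\le\int\psi\theta\,\mathrm d\pi=\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\le r+\frac{\|Z\|^2}{\lambda}\le m+1 .$$
Thus $\pi(Y_0)\ge1-\delta'$. The matrices
$$M_j:=(\Sigma+\lambda I)^{-1/2}\big(\psi(y_j)F(y_j)F(y_j)^*+\lambda I\big)(\Sigma+\lambda I)^{-1/2}$$
have mean $I$ and norm at most $\tau+1\le3m/\delta'$. Since $\psi\le1$, the Chernoff inequality gives $\Sigma\preceq2S+\lambda I$ with probability at least $1-\gamma'$. In that event,
$$\int_{Y_0}GG^*\,\mathrm d\pi\preceq\big(2\lambda_{m+1}(S)+\lambda\big)I .\tag{2.6}$$

If $\|Z\|>0$, we choose $\lambda=\|Z\|^2/k$, and (2.4) follows from (2.5) and (2.6). If $\|Z\|=0$, then $\lambda_{m+1}(S)=0$ almost surely, and we let $\lambda$ run through a sequence tending to zero. With probability at least $1-\gamma'$, (2.6) holds for infinitely many terms. For these terms and every $a>0$, we have $\pi\{|G|^2>a\}\le\delta'+D\lambda/a$. Hence (2.4) holds with $Y_0:=\{G=0\}$.

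Now assume (2.4), and let $\chi$ be the indicator function of $Y_0$. For a subspace $\mathcal S\subset L^2(Y)$ of dimension at most $r$, let $Q_{\mathcal S}$ be the componentwise orthogonal projection onto $\mathcal S$. By (2.4), $|\int\chi G\bar v\,\mathrm d\pi|^2\le\kappa\|v\|^2$ for all $v\in L^2(Y)$. Summing over an orthonormal basis of $\mathcal S$ gives
$$\|Q_{\mathcal S}(\chi G)\|^2\le r\kappa .$$
The components of $\chi G-\chi(I-P)Z$ lie in $\mathcal S:=\chi\mathcal R$. Therefore
$$\|\chi G\|^2\le r\kappa+\|(I-P)Z\|^2 .$$
This proves (2.3) with $Y'=Y_0$ and $\xi:=4r\kappa+r\|Z\|^2/k$, whose mean is $13r\|Z\|^2/k$.

In the flat case, put $\zeta:=\Lambda\delta'$, so that $\zeta\le\min\{1/4,\,r/(4k)\}$. For $v\in\mathcal R$, we have $\|(1-\chi)v\|^2\le\zeta\|v\|^2$. By duality, $\|Q_{\mathcal R}((1-\chi)G)\|^2\le\zeta\|G\|^2$. It follows that
$$\|G\|^2\le\|(I-P)Z\|^2+\|Q_{\mathcal R}G\|^2\le\|(I-P)Z\|^2+2r\kappa+2\zeta\|G\|^2 .$$
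In particular, $\|G\|^2\le2\|Z\|^2+4r\kappa$. Inserting this on the right gives $\|G\|^2\le\|(I-P)Z\|^2+\xi$. ∎

**Theorem 2.5.** *Let $f\in L^2(\mu)$, and let $h\in\Pi$ have rank at most $r$. Let $\delta,\gamma\in(0,1)$. Run Algorithm 1 with $m\ge r\ge 1$, $K\ge1$ and*
$$R\ge48\,d\,m\,\delta^{-1}\ln(4dD/\gamma),\qquad D=4K^2m^2n .\tag{2.7}$$
*Then, with probability at least $1-\gamma$, there is a set $\Omega\subset X$ with $\mu(\Omega)\ge1-\delta$ such that*
$$\|f-g\|_{L^2(\Omega)}\le\left(1+13\sqrt{\frac d\gamma\Big(\frac1K+\frac r{m+1-r}\Big)}\right)\|f-h\| .\tag{2.8}$$
*If all spaces $\mathcal R_t(h)$ are $\Lambda$-flat and $\delta\le r/(2m\Lambda)$, one can take $\Omega=X$.*

*Proof.* Set $\nu:=f-h$, $\eta:=\|\nu\|$ and $\beta:=13r/(m+1-r)$.

*Decomposition of the error.* We keep the systems and rules produced by the run on $f$ and apply them to a function $z\in\{f,h,\nu\}$. For $y\in X_{>t}$, let
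$$c_t[z](y):=\int w_t^*z(\cdot,y)\,\mathrm d\rho_t',\qquad\tilde c_t[z](y):=\int u_t^*z(\cdot,y)\,\mathrm d\rho_t,\qquad\tilde c_0[z]:=z .$$
Let $P_t$ be the orthogonal projection onto $V_t$ in the variable $x_t$. Step $t$ produces the truncation errors
$$\ell_t[z]:=(I-P_t)\tilde c_{t-1}[z],\qquad b_t[z]:=(I-C_tC_t^*)c_t[z],$$
and the aliasing errors
$$a_t[z](y):=\int\tilde c_{t-1}[z](\cdot,y)\otimes\varphi_t^*\,\mathrm d(\sigma_t-\mu_t),\qquad e_t[z](y):=\int u_t^*z(\cdot,y)\,\mathrm d(\rho_t-\rho_t') .$$
Here $b_t$ and $e_t$ occur only for $t<d$. All four are linear in $z$. Omitting the argument $z$, the definitions give
$$u_{t-1}\tilde c_{t-1}=u_{t-1}\ell_t+w_t(c_t-a_t),\qquad w_tc_t=w_tb_t+u_t(\tilde c_t-e_t).$$
Summing over $t$, we obtain
$$z-w_dc_d[z]=T[z]-A[z],\tag{2.9}$$
where
$$T[z]:=\sum_{t\le d}u_{t-1}\ell_t[z]+\sum_{t<d}w_tb_t[z],\qquad A[z]:=\sum_{t\le d}w_ta_t[z]+\sum_{t<d}u_te_t[z].$$
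For $z=f$, the left-hand side of (2.9) is $f-g$. Since $h\in\Pi$, the components of $\tilde c_{t-1}[h](\cdot,y)$ lie in $V_t$. Thus $\ell_t[h]=0$ and $a_t[h]=0$, so that
$$\ell_t[f]=\ell_t[\nu],\qquad a_t[f]=a_t[\nu].\tag{2.10}$$
Although the nodes depend on $f$, Lemma 2.3 gives
$$\mathbb E\iint|\nu|^2\,\mathrm d\rho_t'\,\mathrm d\mu_{>t}=\mathbb E\iint|\nu|^2\,\mathrm d\rho_t\,\mathrm d\mu_{>t}=\eta^2 .\tag{2.11}$$
By Bessel's inequality, $\mathbb E\|c_t[\nu]\|^2\le\eta^2$ and $\mathbb E\|\tilde c_t[\nu]\|^2\le\eta^2$.

*The exceptional set.* Let $t<d$, and condition on all random choices before step (b). We apply Lemma 2.4 twice, with $Y=X_{>t}$, $\mathcal R=\mathcal R_t(h)$, $\delta'=\delta/(2d)$ and $\gamma'=\gamma/(4d)$. The first application is to $c_t[f]=c_t[h]+c_t[\nu]$. The second is to the slices $f(\cdot,y)=h(\cdot,y)+\nu(\cdot,y)$ in $L^2(\rho_t')$. Both take values in a space of dimension at most $D$.

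If both applications succeed, let $\chi_t$ be the indicator function of the intersection of the two sets $Y'$. Otherwise, let $\chi_t:=0$. The function $\chi_t$ depends only on $x_{t+1},\dots,x_d$, and it is determined before step (e). By (2.3) and (2.11),
$$\|\chi_tb_t[f]\|^2\le\|b_t[\nu]\|^2+\xi_t,\qquad\mathbb E\xi_t\le\beta\eta^2,\tag{2.12}$$
and
$$\mathbb E\int\chi_t(y)\operatorname{dist}_{L^2(\rho_t')}\big(f(\cdot,y),\operatorname{span}v_t\big)^2\,\mathrm d\mu_{>t}(y)\le(1+\beta)\eta^2 .\tag{2.13}$$

Let $\Omega$ be the set where $\chi_1=\dots=\chi_{d-1}=1$. With probability at least $1-\gamma/2$, all applications succeed. Then $\mu(\Omega)\ge1-\delta$, and $\Omega=X$ in the flat case.

Let $T'$ and $A'$ arise from $T[f]$ and $A[f]$ by replacing $b_t[f]$ with $\chi_tb_t[f]$ and $e_t[f]$ with $\chi_te_t[f]$. On $\Omega$, we have $f-g=T'-A'$. We now estimate $T'$ and $A'$ on all of $X$.

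*Truncation errors.* The spaces
$$\mathcal U_t:=\operatorname{span}u_t\otimes L^2(\mu_{>t}),\qquad\mathcal W_t:=\operatorname{span}w_t\otimes L^2(\mu_{>t})$$
form a chain $\mathcal U_0\supset\mathcal W_1\supset\mathcal U_1\supset\dots\supset\mathcal W_d$. We have $u_{t-1}\ell_t\in\mathcal U_{t-1}\ominus\mathcal W_t$ and $w_tb_t\in\mathcal W_t\ominus\mathcal U_t$. Multiplication by $\chi_t$ preserves $\mathcal W_t\ominus\mathcal U_t$, because $\chi_t$ does not depend on $x_1,\dots,x_t$. Hence $T'$ and $T[\nu]$ are both orthogonal sums, and (2.10) and (2.12) give
$$\|T'\|^2\le\|T[\nu]\|^2+\sum_{t<d}\xi_t .$$
By (2.9), $\nu+A[\nu]=T[\nu]+w_dc_d[\nu]$, and the two terms on the right are orthogonal. Thus $\|T[\nu]\|\le\eta+\|A[\nu]\|$, and we arrive at
$$\|f-g\|_{L^2(\Omega)}\le\eta+\Delta,\qquad\Delta:=\|A[\nu]\|+\|A'\|+\Big(\sum_{t<d}\xi_t\Big)^{1/2}.\tag{2.14}$$

*Aliasing errors.* The system $w_t$ is known before $\sigma_t$ is drawn, and $u_t$, $v_t$, $\chi_t$ are determined before $\rho_t$ is drawn. By Lemma 2.2, the terms of $A[\nu]$, taken in the order in which they arise, are martingale differences with values in $L^2(\mu)$. The same holds for the terms of $A'$. Their second moments therefore add up.

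We apply Lemma 2.2 for fixed $y$ and integrate over $y$. For $a_t$, it is applied to each component of $\tilde c_{t-1}[\nu]$. For $e_t[f]$, we take $\mathcal V=\operatorname{span}v_t$. Together with (2.11) and (2.13), this yields
$$\mathbb E\|a_t[\nu]\|^2\le\frac{\eta^2}K,\qquad\mathbb E\|e_t[\nu]\|^2\le\frac{\eta^2}K,\qquad\mathbb E\|\chi_te_t[f]\|^2\le\frac{(1+\beta)\eta^2}K .$$
Since $w_t$ and $u_t$ are orthonormal for $\mu_{\le t}$, we conclude that
$$\mathbb E\Delta^2\le3\Big(\frac{2d}K+\frac{(2+\beta)d}K+\beta d\Big)\eta^2\le78\,d\Big(\frac1K+\frac r{m+1-r}\Big)\eta^2 .$$
By Markov's inequality, $\Delta^2$ exceeds $2/\gamma$ times this bound with probability at most $\gamma/2$. As $156<13^2$, (2.8) follows from (2.14). ∎

#### 2.2.3 Sampling and arithmetic cost

Algorithm 1 takes at most $dDR$ samples. We count operations in exact arithmetic. Drawing a univariate node or evaluating a univariate basis function counts as one operation, and a Hermitian eigendecomposition of size $D$ counts as $\mathcal O(D^3)$. One step then takes
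$$\mathcal O(dDR+D^2R+D^3+KDm^6)$$
operations. With the smallest $R$ in (2.7), both costs are linear in $\delta^{-1}$ and polynomial in $d$, $m$, $K$, $n$ and $\log(1/\gamma)$.

**Corollary 2.6.** *Let $f\in L^2(\mu)$, and let $E_r(f)$ be its distance from the functions of rank at most $r$ in $\Pi$. Let $\varepsilon,\delta,\gamma\in(0,1)$. With probability at least $1-\gamma$, Algorithm 1 achieves*
$$\|f-g\|_{L^2(\Omega)}\le C\,E_r(f)$$
*on a set of measure $\mu(\Omega)\ge1-\delta$ in each of the following cases.*

1. *The rank is $m=2r$ and $C=1+13\sqrt{2d/\gamma}$, with $\mathcal O(d^2r^3n\,\delta^{-1}\log(drn/\gamma))$ samples.*
2. *The rank is $m=r$ and $C=1+13\sqrt{d(r+1)/\gamma}$, with the same order of samples.*
3. *The rank is $m=\mathcal O(dr/(\gamma\varepsilon^2))$ and $C=1+\varepsilon$, with a number of samples polynomial in $d$, $r$, $n$, $1/\varepsilon$, $1/\delta$ and $1/\gamma$.*

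*Proof.* The functions of rank at most $r$ form a closed subset of the finite-dimensional space $\Pi$, so a best approximation $h$ exists. Apply Theorem 2.5 with $K=1$ in the first two cases. In the third case, take $K=\lceil338\,d/(\gamma\varepsilon^2)\rceil$ and $m=r(K+1)$. ∎

The first case with $n=2N+1$ and $\gamma=1/10$ is (1.2). For example, the test function of [28, Section 3.3] is a sum of three products in ten variables, so its Fourier partial sum over the full grid has rank at most three. Outside a set of measure $\delta$, the error of this sum with $(2N+1)^{10}$ frequencies is thus attained up to a constant from $\mathcal O(\delta^{-1}N\log N)$ samples.

The dependence on $\delta$ cannot be improved for tensors.

**Proposition 2.7.** *Let $X=\{0,1\}^d$ carry the uniform measure, let $\Pi=L^2(\mu)$, and let $2^{-d-1}\le\delta<1/2$. Suppose that an algorithm takes at most $Q$ samples and, for every $f$, achieves the estimate of Corollary 2.6 with $r=1$ and some finite $C$ with probability at least $1/2$. Then $Q\ge1/(4\delta)-1$.*

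*Proof.* Choose $j\le d$ with $\delta<2^{-j}\le2\delta$. Fixing the first $j$ variables gives $2^j$ disjoint subcubes. Their indicator functions have rank one, so each must be reproduced exactly outside a set of measure $\delta$.

Fix the random choices of the algorithm and run it on the zero function. Its nodes meet at most $Q$ subcubes, and all other indicator functions lead to the same output. Two of them differ on a set of measure greater than $2\delta$, so this output succeeds for at most one. The average success probability is therefore at most $(Q+1)2^{-j}\le2\delta(Q+1)$. ∎

For $\delta=2^{-d-1}$, the exceptional set is empty, and exponentially many samples are needed.

## 3 Exponential sums without separation

### 3.1 Approximation with logarithmic dependence on the bandwidth

An exponential is a product of functions of the binary digits of its argument. Hence (1.3) has rank at most $s$ in the digits, whatever the frequencies are. This observation underlies the quantized tensor trains of [17], which were applied to Fourier transforms in [10].

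We need two inequalities that do not depend on the distances between the frequencies. Sharper continuous estimates of this type can be found in [11]. Our proof uses a lemma of Halász, see [32] and, for the optimal constant, [18]. It states that for every $l\ge1$ there is a polynomial $P$ of degree at most $l$ with $P(0)=1$, $P(1)=0$ and $|P|\le\mathrm e^{2/l}$ on the unit circle.

**Lemma 3.1.**

1. *If $q(k)=\sum_{j=1}^sc_jz_j^k$ with $|z_j|=1$, then for every $M\ge1$,*
$$\max_{0\le k<M}|q(k)|^2\le\frac{32s^2}M\sum_{k=0}^{M-1}|q(k)|^2 .$$
2. *If $q(x)=\sum_{j=1}^sc_j\mathrm e^{2\pi\mathrm i\omega_jx}$ with $\omega_j\in[-N,N]$, then $\|q'\|\le(2\pi N+64s^2)\|q\|$ in $L^2(0,1)$.*

*Proof.* The first claim is trivial for $M\le32s^2$. Otherwise, let $l:=\lfloor M/(2s)\rfloor$, so that $l\ge M/(4s)\ge4s$. With the polynomial of Halász, write
$$\prod_{j=1}^sP(z/z_j)=1+\sum_{i=1}^{sl}\alpha_iz^i .$$
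Parseval's identity gives
$$\sum_i|\alpha_i|^2\le\mathrm e^{4s/l}-1\le8s/l\le32s^2/M .$$
The product vanishes at every $z_j$, so $q(k)=-\sum_i\alpha_iq(k+i)$. For $k\le(M-1)/2$, all arguments on the right are less than $M$, and the Cauchy–Schwarz inequality proves the claim. For the other $k$, reverse the order of the arguments.

For the second claim, let $\partial$ be differentiation on the span of the exponentials in $L^2(0,1)$. Applying the first claim on finer and finer grids gives $|q(0)|^2,|q(1)|^2\le32s^2\|q\|^2$. By partial integration, $\partial+\partial^*$ has the quadratic form $|q(1)|^2-|q(0)|^2$. It is thus a difference of two operators of rank one, and its Frobenius norm is at most $64s^2$.

In a suitable orthonormal basis, $\partial$ is upper triangular with diagonal entries $2\pi\mathrm i\omega_j$. Its strictly upper triangular part agrees with that of $\partial+\partial^*$. Hence $\|\partial\|\le2\pi N+64s^2$. ∎

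**Theorem 3.2.** *Let $d,s,N\ge1$ and $\varepsilon,\delta,\gamma,\vartheta\in(0,1)$. There is a randomized algorithm with the following property. For every $f\in L^2([0,1)^d)$ and every $p$ of the form (1.3), it computes from samples of $f$ a step function $g$, stored as a tensor train in binary digits, such that with probability at least $1-\gamma$,*
$$\|f-g\|_{L^2(\Omega)}\le(1+\varepsilon)\|f-p\|+\vartheta\|p\|\tag{3.1}$$
*on a set $\Omega$ of measure at least $1-\delta$. The numbers of samples and operations are at most $\delta^{-1}$ times a polynomial in $d$, $s$, $\log(N/\vartheta)$, $1/\varepsilon$ and $1/\gamma$.*

*The estimate (3.1) can also be achieved with $\Omega=[0,1)^d$. The cost is then at most $(32s^2)^d$ times such a polynomial.*

*Proof.* Set $B:=\lceil\log_2(2\sqrt d\,(2N+21s^2)/\vartheta)\rceil$, and divide $[0,1)^d$ into cubes of side $2^{-B}$. Let $h$ be the step function whose value on each cube is the mean of $p$ there. We apply the Poincaré inequality on each cube and the second part of Lemma 3.1 in each variable. This gives
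$$\|p-h\|\le\frac{2^{-B}}\pi\|\nabla p\|\le2^{-B}\sqrt d\,(2N+21s^2)\|p\|\le\frac\vartheta2\|p\| .\tag{3.2}$$

We describe $\boldsymbol x$ by $dB+1$ independent variables. These are the first $B$ binary digits of $x_1$, starting with the most significant, then those of $x_2,\dots,x_d$, and finally the position within the small cube. For the digits, we take $V_t=L^2(\{0,1\})$, and for the last variable we take the constants. Then $n=2$ and $h\in\Pi$.

The mean of $\mathrm e^{2\pi\mathrm i\boldsymbol\omega_j\cdot\boldsymbol x}$ over a small cube is a fixed multiple of its value at the lower corner, and this value is a product over the digits. Hence $h$ has rank at most $s$. We apply Theorem 2.5 with $dB+1$ variables, $r=s$, and the parameters of the third case of Corollary 2.6. Together with (3.2), this proves (3.1).

For the last claim, consider a cut between two consecutive variables. The digits after the cut parametrize a product of at most $d$ equispaced grids. Every element of $\mathcal R_t(h)$ is a sum of at most $s$ exponentials on this product. Applying the first part of Lemma 3.1 in each direction shows that $\mathcal R_t(h)$ is $\Lambda$-flat with $\Lambda=(32s^2)^d$. We choose $\delta=s/(2m\Lambda)$ and use the last statement of Theorem 2.5. ∎

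### 3.2 A lower bound on the whole cube

We finally show that an exponential cost on the whole cube cannot be avoided, even for small frequencies and a large error factor.

**Theorem 3.3.** *Let $s=d+1$, $N=1$, $\vartheta\le4^{-d}$ and $0\le C<2^{d/2}-1$. Suppose that a randomized adaptive algorithm takes at most $Q$ samples and, for all $f$ and $p$ as in Theorem 3.2, returns a function $g$ with*
$$\|f-g\|\le C\|f-p\|+\vartheta\|p\|$$
*with probability at least $2/3$. Then $Q\ge\mathrm e^{d/85}/6$.*

*Proof.* For $\boldsymbol a\in\{-1,1\}^d$, define
$$L_{\boldsymbol a}(\boldsymbol x):=\frac1d\sum_{t=1}^da_t\Big(x_t-\frac12\Big),\qquad p_{\boldsymbol a}:=\sin^d(\pi L_{\boldsymbol a}),\qquad f_{\boldsymbol a}:=p_{\boldsymbol a}\cdot\mathbf 1\{|L_{\boldsymbol a}|>1/13\}.$$
The function $p_{\boldsymbol a}$ is a sum of $d+1$ exponentials with frequencies in $[-\frac12,\frac12]^d$. We have $\|p_{\boldsymbol a}\|\le1$ and $\|f_{\boldsymbol a}-p_{\boldsymbol a}\|_\infty\le(\pi/13)^d\le4^{-d}$.

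The set where $a_t(x_t-\frac12)\ge\frac14$ for all $t$ has measure $4^{-d}$, and $f_{\boldsymbol a}\ge2^{-d/2}$ there. Hence
$$\|f_{\boldsymbol a}\|\ge8^{-d/2}>(C+1)4^{-d}\ge C\|f_{\boldsymbol a}-p_{\boldsymbol a}\|+\vartheta\|p_{\boldsymbol a}\| .$$
No output can therefore succeed for both $f_{\boldsymbol a}$ and $-f_{\boldsymbol a}$.

Choose $\boldsymbol a$ and the sign uniformly at random. For fixed $\boldsymbol x$, Hoeffding's inequality gives
$$\mathbb P\big(f_{\boldsymbol a}(\boldsymbol x)\ne0\big)\le2\mathrm e^{-2d/169}\le2\mathrm e^{-d/85}.$$
Fix the random choices of the algorithm and run it on the zero function. With probability at least $1-2Q\mathrm e^{-d/85}$, the function $f_{\boldsymbol a}$ vanishes at all nodes of this run. In that case, the output is the same for both signs. The success probability is thus at most $\frac12+Q\mathrm e^{-d/85}$, and the claim follows. ∎

## 4 Conclusion

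We extended dimension incremental sampling from sparse trigonometric polynomials to approximation of arbitrary $L^2$ functions by tensor trains. Outside a set of measure $\delta$, polynomially many samples give an error bound of the kind that the TT-SVD obtains from the full tensor. Table 4.1 lists the results.

| comparison class | output rank | error factor | exceptional measure | samples |
|---|---|---|---|---|
| rank $r$ | $r$ | $\mathcal O(\sqrt{dr})$ | $\delta$ | $\mathcal O(d^2r^3n\delta^{-1}\log(drn))$ |
| rank $r$ | $2r$ | $\mathcal O(\sqrt d)$ | $\delta$ | $\mathcal O(d^2r^3n\delta^{-1}\log(drn))$ |
| rank $r$ | $\mathcal O(dr/\varepsilon^2)$ | $1+\varepsilon$ | $\delta$ | $\delta^{-1}\operatorname{poly}(d,r,n,1/\varepsilon)$ |
| sums (1.3) | polynomial | $1+\varepsilon$ | $\delta$ | $\delta^{-1}\operatorname{poly}(d,s,\log(N/\vartheta),1/\varepsilon)$ |
| sums (1.3) | polynomial | $1+\varepsilon$ | $0$ | $(32s^2)^d\operatorname{poly}(d,s,\log(N/\vartheta),1/\varepsilon)$ |

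*Table 4.1: Results for success probability $9/10$. The last two rows have the additional error term $\vartheta\|p\|$.*

The analysis requires a product measure and exact arithmetic, and the algorithm does not locate the exceptional set. We have not optimized the exponents or carried out numerical tests. For sparse input with integer frequencies, the methods of [13, 28] use fewer samples.

## References

[1] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. arXiv:2411.04283.

[2] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47, 2000.

[3] D. Cai, X. Chen, X. Shao, and Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977.

[4] C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

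[5] X. Chen, D. M. Kane, E. Price, and Z. Song. Fourier-sparse interpolation without a frequency gap. In *Proc. FOCS*, 2016.

[6] M. Cheraghchi and J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334.

[7] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Proc. ITCS*, 2015.

[8] M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *Proc. SODA*, 2017.

[9] J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 91, 2004.

[10] S. Dolgov, B. Khoromskij, and D. Savostyanov. Superfast Fourier transform using QTT approximation. *J. Fourier Anal. Appl.*, 18, 2012.

[11] T. Erdélyi. Inequalities for exponential sums. *Sb. Math.*, 208, 2017.

[12] N. Golowich, A. Liu, and A. Shetty. Provably learning from modern language models via low logit rank. Preprint, 2025.

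[13] C. Gross, M. Iwen, L. Kämmerer, and T. Volkmer. Sparse Fourier transforms on rank-1 lattices for the rapid and low-memory approximation of functions of many variables. arXiv:2012.09889.

[14] C. Haberstich, A. Nouy, and G. Perrin. Active learning of tree tensor networks using optimal least squares. *SIAM/ASA J. Uncertain. Quantif.*, 11, 2023.

[15] Y. Jin, D. Liu, and Z. Song. Super-resolution and robust sparse continuous Fourier transform in any constant dimension: nearly linear time and sample complexity. In *Proc. SODA*, 2023.

[16] L. Kämmerer, F. Krahmer, and T. Volkmer. A sample efficient sparse FFT for arbitrary frequency candidate sets in high dimensions. arXiv:2006.13053.

[17] B. N. Khoromskij. $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling. *Constr. Approx.*, 34, 2011.

[18] M. Lachance, E. B. Saff, and R. S. Varga. Inequalities for polynomials with a prescribed zero. *Math. Z.*, 168, 1979.

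[19] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 22, 2012.

[20] A. Liu and A. Moitra. Model stealing for any low-rank language model. In *Proc. STOC*, 2025.

[21] A. V. Mahankali, D. P. Woodruff, and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417.

[22] R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4, 1976.

[23] A. Nouy. Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats. *Numer. Math.*, 141, 2019.

[24] E. Novak and D. Rudolf. Tractability of the approximation of high-dimensional rank one tensors. *Constr. Approx.*, 43, 2016.

[25] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.

[26] I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra Appl.*, 432, 2010.

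[27] D. Potts and M. Tasche. Parameter estimation for multivariate exponential sums. *Electron. Trans. Numer. Anal.*, 40, 2013.

[28] D. Potts and T. Volkmer. Sparse high-dimensional FFT based on rank-1 lattice sampling. *Appl. Comput. Harmon. Anal.*, 41, 2016.

[29] Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin, and Z. Zhu. Error analysis of tensor-train cross approximation. In *Proc. NeurIPS*, 2022.

[30] D. V. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra Appl.*, 458, 2014.

[31] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[32] P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, New York, 1984.
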